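# A Budget Threshold for Subset Choice with Variable Choice Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sparse subset choice model of Benson, Kumar, and Tomkins adds up item utilities and lets $k$ subsets receive a correction. We determine, up to a constant factor, how many corrections an efficient learner needs when the choice set varies between observations. The answer is governed by the range of the utilities. Fix the selection size (at least two), the choice set size, and an accuracy $\varepsilon$. There is a $\beta>0$ such that, for every sufficiently large constant $B$, it is NP-hard to distinguish two kinds of datasets. In the first, a model with $k$ corrections and parameters in $[-B,B]$ has per-choice likelihood at least $e^{-\varepsilon}$. In the second, no model with $\beta Bk$ corrections beats uniform guessing by more than a factor $e^{\varepsilon}$. Conversely, a polynomial-time algorithm with $\lceil Bk/\sqrt{\varepsilon}\rceil$ corrections comes within a factor $e^{-\varepsilon}$ of the best model with $k$ corrections and range $B$. The lower bound already holds for pairs selected from three items, with or without repeats.

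## 1 INTRODUCTION

A shopper looks at a handful of products and buys two of them. The next shopper looks at a different handful. Benson, Kumar, and Tomkins [4] describe such data with a logit model in which a subset is worth the sum of its item utilities. A small collection $H$ of subsets also receives corrections, which capture complements such as {`tent`, `stakes`} and substitutes such as two brands of tent.

Given $H$, fitting the model is a convex problem. The difficulty lies in choosing $H$. Benson et al. give an NP-hardness reduction for the exact problem, observe that the likelihood is not submodular, and leave approximation open. Their reduction uses one choice set containing every item. It therefore says nothing about data like their browsing sessions, where choice sets vary and have at most ten items. Nor does it exclude a learner that gives up a little likelihood or spends a few extra corrections.

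Here we allow both concessions and find out how large they must be. We use their metric, the geometric mean likelihood per choice, evaluated on the given data. If each choice set admits $M$ selections, uniform guessing scores $1/M$ and perfect prediction scores 1. We compare the learner with the best model that has $k$ corrections and parameters of magnitude at most $B$. In the worst case, the entire passage from the first score to the second takes place at budgets of order $Bk$.

We make three contributions.

(i) For selections of bounded size, we give a polynomial-time algorithm that loses a factor of at most $e^{\varepsilon}$ using $\lceil Bk/\sqrt\varepsilon\rceil$ corrections (Theorem 3.1).

(ii) Our main result is that the factor $B$ is necessary unless P = NP. For fixed sizes and accuracy and large $B$, a small constant times $Bk$ corrections do not let an efficient learner improve appreciably on uniform guessing. This holds even when the comparison model is almost perfect (Theorem 4.1).

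(iii) We deduce that, at the original budget $k$, the best approximation ratio is exactly $M$ unless P = NP. Multiplying the budget by a constant does not change this (Corollary 4.2).

## 2 SPARSE CORRECTIONS AND PER-CHOICE LIKELIHOOD

We first recall the model and record the bounds on its loss that we need. Section 3 then gives the algorithm, and Section 4 the lower bound.

**Sparse model.** An observation $(C,S)$ consists of a choice set $C$ and a selection $S$. As in [4], a selection is a multiset of items of $C$. We write multisets as products, so $a^2b=\{a,a,b\}$. A model has item utilities $V$ and corrections $W$, where $W$ is supported on a collection $H$ of multisets of size at least two. The utility of $S$ is
$$U(S)=\sum_{i\in S}V(i)+W(S).$$
A *$(k,B)$-model* has $|H|\le k$ and all entries of $V$ and $W$ in $[-B,B]$.

**Likelihood.** The *loss* on $(C,S)$ is
$$\ln\sum_{S'}e^{U(S')}-U(S),$$
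where $S'$ ranges over the selections of size $|S|$ from $C$. If $L$ is the average loss on a dataset, the per-choice likelihood is $e^{-L}$. The full model of [4] has one more factor, for the size of the selection. It does not depend on $V$ or $W$, and its optimal value is 1 when all selections have the same size, so we omit it. We write $y_+=\max(y,0)$.

**Observation 2.1.** *Suppose $C$ admits $M$ selections of size $|S|$. The loss on $(C,S)$ is*

*(a) at least $(U(S')-U(S))_+$ for each selection $S'$;*

*(b) at least $\ln M+\frac1M\sum_{S'}U(S')-U(S)$; and*

*(c) at most $\ln(1+(M-1)e^{d})$ if $U(S')\le U(S)+d$ for all $S'\neq S$.*

To see this, keep one term of the sum for (a), apply Jensen's inequality for (b), and bound each term for (c). The bound in (c) is always at most $Me^d$, and it is at most $\ln M+d$ when $d\ge0$.

## 3 LARGE BUDGETS

We first show that a budget of order $Bk$ suffices. The algorithm replaces the limit on $|H|$ by an $\ell_1$ constraint and then rounds the small corrections.

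**Theorem 3.1.** *Fix a bound on the selection size, and let $\varepsilon\in(0,1)$. A deterministic algorithm, running in time polynomial in the data size, $k$, $B$, and $1/\varepsilon$, finds a model with at most $\lceil Bk/\sqrt\varepsilon\rceil$ corrections whose loss exceeds that of the best $(k,B)$-model by at most $\varepsilon$.*

*Proof.* Only polynomially many corrections affect the loss. Minimize the convex function $L(V,W)$ subject to $|V(i)|\le B$ and $\sum_S|W(S)|\le Bk$. Every $(k,B)$-model is feasible. The ellipsoid method gives a feasible rational point $(V,W)$ whose loss is within $\varepsilon/4$ of the minimum.

Choose a rational $\delta\in[\sqrt\varepsilon,2\sqrt\varepsilon]$. Call $S$ *small* if $0<|W(S)|<\delta$, and in that case write $W(S)=\lambda^0_Sd_S$ with $d_S=\pm\delta$ and $\lambda_S^0\in(0,1)$. For a vector $\lambda$ with entries in $[0,1]$, indexed by the small sets, put
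$$w_S=\lambda_Sd_S,\qquad m_S=1-\lambda_S+\lambda_Se^{d_S}.$$
For all other sets put $w_S=W(S)$ and $m_S=e^{W(S)}$. With $V(S)=\sum_{i\in S}V(i)$, let $F(\lambda)$ be the average over observations $(C,S)$ of
$$\ln\sum_{S'}e^{V(S')}m_{S'}-V(S)-w_S .$$

The function $F$ is concave, since $m$ and $w$ are affine in $\lambda$. At a 0/1 vector it equals the loss of the model $(V,w)$. Hoeffding's lemma gives $m_S\le e^{w_S+\delta^2/8}$, so $F(\lambda^0)\le L(V,W)+\varepsilon/2$.

Now apply pipage rounding [1], starting from $\lambda^0$. While two coordinates are fractional, consider the segment in the cube along which only they change and their sum is constant. Move to the endpoint with smaller $F$. If one fractional coordinate remains, set it to the better of 0 and 1. Each step makes a coordinate integral, and by concavity no step increases $F$. Evaluating $F$ to inverse polynomial accuracy costs at most $\varepsilon/4$ in total.

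At most $\lceil\sum_S\lambda_S^0\rceil$ small sets keep a correction, and every other corrected set has $|W(S)|\ge\delta$. Hence there are at most $\lceil\sum_S|W(S)|/\delta\rceil\le\lceil Bk/\sqrt\varepsilon\rceil$ corrections. □

The budget does not depend on the size of the choice sets. We show next that its dependence on $B$ is optimal even when they are tiny.

## 4 SMALL BUDGETS

**Theorem 4.1.** *Fix integers $c\ge s\ge2$ and $\varepsilon\in(0,1)$, and let $M=\binom{c+s-1}{s}$. There are $\beta>0$ and $B_0$ such that the following holds for every fixed $B\ge B_0$. Given $k$ and a dataset of size-$s$ selections from choice sets of size $c$, it is NP-hard to distinguish these cases:*

*(Yes) Some $(k,B)$-model, all of whose corrections are negative, has loss at most $\varepsilon$.*

*(No) Every model with at most $\beta Bk$ corrections, with parameters of any sign and magnitude, has loss at least $\ln M-\varepsilon$.*

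For $\varepsilon\le1/3$ we have $2\varepsilon<\ln M-\varepsilon$, so a learner with the guarantee of Theorem 3.1 and budget $\beta Bk$ would distinguish the cases. Thus $\Theta(Bk)$ corrections are necessary and sufficient at any such fixed accuracy, unless P = NP.

**Corollary 4.2.** *Fix $c\ge s\ge2$, $\kappa\ge1$, and $1\le\rho<M$. Unless P = NP, no polynomial-time algorithm using $\kappa k$ corrections always attains a $1/\rho$ fraction of the best per-choice likelihood with $k$ corrections. The model $V=W=0$ always attains a $1/M$ fraction.*

To see this, take $Me^{-2\varepsilon}>\rho$ and $\beta B\ge\kappa$ in Theorem 4.1.

The proof of the theorem has three steps. Section 4.2 builds a system of linear inequalities in which it is hard to raise one variable, the signal, while using few others. Section 4.3 expresses the system through choices, so that beating uniform guessing requires raising the signal. Section 4.4 makes copies of the items, so that corrections spent anywhere else are wasted.

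### 4.1 Background on unique games

A *unique game* is a bipartite multigraph with edge set $E$ and a permutation $\pi_e$ of $[R]$ for each edge. A labeling $\psi$ satisfies the edge $e=(u,v)$ if $\psi(v)=\pi_e(\psi(u))$. The *value* of the game is the largest fraction of edges that a labeling satisfies. We use a consequence of the 2-to-2 games theorem.

**Fact 4.3** ([5, 9]). *For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\eta$.*

Let $\mathbf x$ be uniform in $\mathbb Z_q^R$, and obtain $\mathbf x'$ by resampling each coordinate independently with probability $1/2$. For $f:\mathbb Z_q^R\to[0,1]$, put $\mathrm{Stab}(f)=\mathbb E[f(\mathbf x)f(\mathbf x')]$. In terms of the orthogonal decomposition $f=\sum_{I\subseteq[R]}f^{=I}$, the low-degree influences are
$$\mathrm{Inf}_i^{\le d}(f)=\sum_{I\ni i,\ |I|\le d}\|f^{=I}\|_2^2 .$$
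Each is convex in $f$ and at most 1, and their sum is at most $d$.

**Fact 4.4** (Majority is Stablest [12, Theorem 4.4]). *For all $q\ge2$ and $\gamma>0$ there are $d$ and $\xi>0$, independent of $R$, such that every $f:\mathbb Z_q^R\to[0,1]$ with mean $\mu$ and $\max_i\mathrm{Inf}_i^{\le d}(f)\le\xi$ has $\mathrm{Stab}(f)\le\Gamma(\mu)+\gamma$.*

Here $\Gamma(\mu)$ is the probability that two standard Gaussians with correlation $1/2$ both lie in a given half-line of measure $\mu$. Gaussian hypercontractivity gives $\Gamma(\mu)\le\mu^{4/3}$ [13].

### 4.2 Constructing hard inequalities

A *system* has real variables $z_i$, including a reference $z_0=0$ and a *signal* $z_*$. It has a probability distribution over inequalities
$$z_{\alpha_1}+\dots+z_{\alpha_h}\ \ge\ z_{\alpha'_1}+\dots+z_{\alpha'_h},\tag{1}$$
where variables may repeat and $h$ may vary. The *violation* of (1) is $(\text{right side}-\text{left side})_+/h$. A system also has a probability distribution $w$ on a set $G$ of *guarded* variables. These are penalized for being positive unless they belong to a chosen set $J\subseteq G$:
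$$\Delta(z,J)=\mathbb E[\text{violation}]+\sum_{i\in G\setminus J}w_i\,(z_i)_+ .$$

**Lemma 4.5.** *Fix integers $t\ge1$ and $q\ge2$, and let $\sigma=(4t)^{-3}$. It is NP-hard to distinguish the following systems.*

*(Yes) There are $J$ with $w(J)=1/q$ and $z$ with entries in $[0,q]$ such that $z_*=1$, $z$ vanishes on $G\setminus J$, each side of each inequality is at most $tq$, and $\Delta(z,J)\le e^{-t/18}$.*

*(No) For every $J$ with $w(J)\le\sigma$ and every $z$, we have $z_*\le80t\,\Delta(z,J)$.*

*All probabilities in the system are rational and at least inverse polynomial, and the $w_i$ have a common denominator of polynomial size.*

The point is that neither $\sigma$ nor $80t$ depends on $q$. The gap in $w(J)$ is therefore linear in the range of $z$.

*Proof.* Let $\gamma=1/(8qt)$, take $d$ and $\xi$ from Fact 4.4, and apply Fact 4.3 with $\eta<\gamma\xi^2/(4d)$. Discard isolated vertices. Random vertices are always drawn in proportion to their degrees.

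**The system.** There is a guarded variable $z(\omega)$ for each $\omega=(v,\mathbf x)$, where $v$ is a right vertex and $\mathbf x\in\mathbb Z_q^R$. Under $w$, the vertex $v$ is random and $\mathbf x$ is uniform. For $a\in\mathbb Z_q$, let $\omega+a$ be the result of adding $a$ to every coordinate of $\mathbf x$. These $q$ points form the *line* through $\omega$. For an edge $e$, define $\mathbf x^e$ by $(\mathbf x^e)_{\pi_e(i)}=\mathbf x_i$.

We use the test of Khot et al. [8]. Draw a left vertex $u$, two independent uniform edges $e=(u,v)$ and $e'=(u,v')$ at $u$, and $\mathbf x,\mathbf x'$ as in Section 4.1. The *test* is the pair $\omega=(v,\mathbf x^e)$, $\omega'=(v',\mathbf x'^{e'})$. Both points have law $w$, and the law of the pair is unchanged by adding the same $a$ to both. Introduce an unguarded variable $y(\omega,\omega')$ for each possible test.

There are four types of inequality, each drawn with probability $1/4$:

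1. $z(\omega)\ge z_0$, for $\omega\sim w$.
2. $qz_*\ge\sum_a z(\omega+a)$, for $\omega\sim w$. Here $h=q$.
3. $z(\omega)\ge y(\omega,\omega')$ or $z(\omega')\ge y(\omega,\omega')$, with equal probability, for a random test.
4. $\sum_{j=1}^t\sum_a y(\omega_j+a,\omega_j'+a)\ge qz_*+(t-1)qz_0$, for $t$ independent tests. Here $h=tq$.

Since $R$, $q$, and $t$ are constants, the system has polynomial size and its probabilities are as stated. A common denominator for $w$ is $|E|q^R$.

**Yes case.** Let $\psi$ satisfy at least a third of the edges. Put $J=\{(v,\mathbf x):\mathbf x_{\psi(v)}=0\}$, so that $w(J)=1/q$. Set $z=q$ on $J$ and $z=0$ on $G\setminus J$. Set $z_*=1$ and $y(\omega,\omega')=\min(z(\omega),z(\omega'))$. Every line meets $J$ exactly once, so types 1–3 hold and every side is at most $tq$.

By Jensen's inequality, both edges of a test are satisfied with probability at least $1/9$. Independently, coordinate $\psi(u)$ is not resampled with probability $1/2$. When both events occur, $\sum_ay(\omega+a,\omega'+a)=q$. Thus type 4 fails with probability at most $(17/18)^t\le e^{-t/18}$, and its violation is at most 1.

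**No case.** Let $w(J)\le\sigma$, and write $\Delta=\Delta(z,J)$. The claim is trivial if $z_*\le0$, so by scaling assume $z_*=1$. Each type has expected violation at most $4\Delta$.

We first replace $z$ on $G$ by a bounded function supported on $J$. Let $\phi=z_+$ on $J$ and $\phi=0$ on $G\setminus J$. Type 1 and the definition of $\Delta$ give $\mathbb E_w|z-\phi|\le5\Delta$. Let $\bar\phi(\omega)$ be the average of $\phi$ on the line through $\omega$. Type 2 then gives $\mathbb E_w(\bar\phi-1)_+\le9\Delta$. Put $g=\phi/\max(1,\bar\phi)$. Since $g\le\phi$ and $\mathbb E_w(\phi-g)=\mathbb E_w(\bar\phi-1)_+$, we obtain
$$\mathbb E_w|z-g|\le14\Delta .$$
The function $g$ is nonnegative, vanishes off $J$, and averages at most 1 on each line. In particular, $g\le q$.

Type 4 gives $1/t\le\mathbb Ey+4\Delta$, and type 3 gives $\mathbb Ey\le\mathbb E\min(z(\omega),z(\omega'))+8\Delta$. Replacing $z$ by $g$ at both points costs at most $28\Delta$, so
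$$1/t\le\mathbb E\min(g(\omega),g(\omega'))+40\Delta.\tag{2}$$

It remains to bound this expectation. For a level $\rho\in[0,q]$, let $g_{v,\rho}(\mathbf x)$ be the indicator of $g(v,\mathbf x)>\rho$. Let $f_{u,\rho}(\mathbf x)$ be the average of $g_{v,\rho}(\mathbf x^e)$ over the edges $e=(u,v)$ at $u$. Then
$$\mathbb E\min(g(\omega),g(\omega'))=\int_0^q\mathbb E_u\,\mathrm{Stab}(f_{u,\rho})\,d\rho.\tag{3}$$

Fix $\rho$, and call $u$ *bad* if $\mathrm{Inf}_i^{\le d}(f_{u,\rho})>\xi$ for some $i$. We claim that $u$ is bad with probability at most $\gamma$. Label each bad $u$ by such an $i$. By convexity, at least a $\xi/2$ fraction of its edges have $\mathrm{Inf}^{\le d}_{\pi_e(i)}(g_{v,\rho})\ge\xi/2$. Each $g_{v,\rho}$ has at most $2d/\xi$ coordinates of influence at least $\xi/2$. Label $v$ by a uniformly random one, if there is any, and label the remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\Pr[u\text{ bad}]\,\xi^2/(4d)$. It is also at most $\eta$, which proves the claim.

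Let $\mu_{u,\rho}$ be the mean of $f_{u,\rho}$. Let $\sigma_u$ be the probability that $(v,\mathbf x)\in J$ for a uniform edge $(u,v)$ at $u$ and uniform $\mathbf x$. The properties of $g$ give $\mu_{u,\rho}\le\sigma_u$ and $\int_0^q\mu_{u,\rho}\,d\rho\le1$. Also $\mathbb E_u\sigma_u=w(J)\le\sigma$. By Fact 4.4 and the claim, (3) is at most
$$\mathbb E_u\int_0^q\mu_{u,\rho}^{4/3}\,d\rho+2q\gamma\ \le\ \mathbb E_u\,\sigma_u^{1/3}+\frac1{4t}\ \le\ \sigma^{1/3}+\frac1{4t}\ =\ \frac1{2t}.$$
Substituting in (2) gives $1\le80t\Delta$. □

### 4.3 Encoding inequalities as choices

The data cannot simply list the inequalities. In an uncorrected model, the best selection repeats the best item, so choices compare single items rather than sums. We obtain sums from *relay* items, whose corrected selections pass a value from one choice set to the next. A long *ladder* of choices then converts the signal into likelihood.

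**Parameters.** Put
$$\theta=1/\lceil6\varepsilon^{-1}\ln M\rceil,\qquad \ell=400st/\theta,\qquad T=\ell\lceil\ln(M/\theta)\rceil .$$
Since $T$ is linear in $t$, we can fix $t$ so that $Te^{-t/18}\le1$. None of these numbers depends on $B$. For $B\ge B_0=6stT$, put
$$q=\lfloor B/(3stT)\rfloor,\qquad b=tqT .$$
Then $q\ge2$ and $3sb\le B$. Given a system from Lemma 4.5, we build a probability distribution on observations, called the *template*.

**Items.** The template has

- an item $x_i$ for each variable $z_i$;
- a *guard* $p_i$ for each $i\in G$;
- for each inequality (1), its own items $X_0,\dots,X_{h-1}$, with the convention $X_h=X_0$, and its own *relays* $r_j,r'_j$ for $1\le j\le h$;
- layers $0,\dots,\ell$, each of $c$ items; and
- $c-2$ padding items.

Items other than guards and relays are *ordinary*.

**Observations.** When $S$ and $S'$ together use two distinct items, $S\succ S'$ denotes the observation in which $S$ is selected from those two items and the padding. Its *deficit* is $U(S')-U(S)$. By Observation 2.1(a), its loss is at least the positive part of its deficit. There are four groups of observations.

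*Links (mass $\theta$).* Draw an inequality from the system and a uniform $j\in[h]$. Write $X=X_{j-1}$, $X'=X_j$, $x=x_{\alpha_j}$, $x'=x_{\alpha'_j}$, $r=r_j$, and $r'=r'_j$. Choose uniformly among
$$X^s\succ Xr^{s-1},\quad r^{s-1}x\succ r^s,\quad r^s\succ r'^s,\quad r'^s\succ r'^{s-1}x',\quad r'^{s-1}X'\succ X'^s.\tag{4}$$

*Guards (mass $\theta$).* Draw $i\sim w$, and choose uniformly between $p_ix_i^{s-1}\succ x_i^s$ and $p_i^{s-1}x_0\succ p_i^s$.

*Ends (mass $\theta$).* Choose uniformly among $x_*^s\succ x_*^{s-1}a$ for $a$ in layer 0 and $ax_0^{s-1}\succ x_0^s$ for $a$ in layer $\ell$.

*Ladder (mass $1-3\theta$).* Draw $j\in[\ell]$, one item $a$ of layer $j-1$, and $c-1$ distinct items of layer $j$, all uniformly. The selection from these $c$ items is $a^s$.

**Lemma 4.6.** *In the Yes case, some model with parameters in $[-B,B]$ has template loss at most $5\theta\ln M$. Its corrections are negative. They are confined to the sets $p_i^s$ with $i\in J$ and the size-$s$ multisets on relay pairs $\{r_j,r_j'\}$.*

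*Proof.* Set $V(x_i)=Tz_i\in[0,b]$ and $V(p_i)=V(x_i)$. Give the items of layer $j$ utility $T(1-j/\ell)$, and give the padding items utility $-3sb$. For each inequality and $0\le j<h$, set
$$V(X_j)=2b+\frac{T}{s-1}\sum_{n=1}^{j}\big(z_{\alpha_n}-z_{\alpha'_n}\big)\in[b,3b].$$
In each link set $V(r)=V(X)$ and $V(r')=V(X')$, and choose corrections so that
$$U(r^s)=(s-1)V(X)+V(x),\qquad U(r'^s)=(s-1)V(X')+V(x').$$
Correct to $U=0$ the multisets on $\{r,r'\}$ that use both relays, and the sets $p_i^s$ with $i\in J$. For $i\in G\setminus J$ we have $U(p_i^s)=0$ already. All corrections lie in $[-3sb,0]$, and all item utilities lie in $[-3sb,3b]$.

We check that in the first three groups the selected set has maximum utility, with one exception. Selected sets have nonnegative utility and sets containing padding have negative utility, so we may ignore the padding.

- In the first and last observations of (4), all selections tie, except that the pure relay selection may be lower.
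- In the second, $r^{s-1}x$ ties with $r^s$, and the others are no higher because $V(r)\ge b\ge V(x)$. The fourth is symmetric.
- In the third, the mixed selections have utility 0. The deficit is 0 for $j<h$, and for $j=h$ its positive part is $Th$ times the violation. This is the exception.
- In the first guard observation, all selections tie except possibly $p_i^s$, which has utility 0. In the second, $p_i^nx_0^{s-n}$ has utility $nV(p_i)$ for $n<s$ and utility 0 for $n=s$.
- In the end observations, all selections tie.

By Observation 2.1(c), the guard and end groups have average loss at most $\ln M$. The links have average loss at most $\ln M+T\,\mathbb E[\text{violation}]/5\le\ln M+1$. On the ladder, the selected set wins by at least $T/\ell$, so the loss is at most $Me^{-T/\ell}\le\theta$. The total is at most $3\theta\ln M+2\theta\le5\theta\ln M$, since $M\ge3$. □

**Lemma 4.7.** *In the No case, consider any model on the template in which no corrected set contains an ordinary item. Suppose $J=\{i:p_i^s\text{ is corrected}\}$ has $w(J)\le\sigma$. Then the template loss is at least $(1-3\theta)\ln M$.*

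*Proof.* Put $z_i=V(x_i)-V(x_0)$. Let $\Lambda_1,\Lambda_2,\Lambda_3\ge0$ be the average losses on the links, guards, and ends, and let $\Lambda$ be their sum.

Among the sets named in (4), only $r^s$ and $r'^s$ can be corrected. The five deficits are therefore
$$\begin{gathered}(s-1)(V(r)-V(X)),\qquad U(r^s)-(s-1)V(r)-V(x),\qquad U(r'^s)-U(r^s),\\ (s-1)V(r')+V(x')-U(r'^s),\qquad (s-1)(V(X')-V(r')).\end{gathered}$$
They add up to $(s-1)(V(X_j)-V(X_{j-1}))+z_{\alpha'_j}-z_{\alpha_j}$. Summing over $j$ cancels the first term, because $X_h=X_0$. Hence the average loss on the $5h$ observations of an inequality is at least a fifth of its violation.

For $i\in G\setminus J$, the two guard deficits add up to $z_i$. Thus $\Delta(z,J)\le5\Lambda_1+2\Lambda_2$, and Lemma 4.5 gives $z_*\le400t(\Lambda_1+\Lambda_2)$.

Let $\bar V_j$ be the mean utility in layer $j$. The average end deficit is $(\bar V_0-\bar V_\ell-z_*)/2$, so
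$$\bar V_0-\bar V_\ell\le z_*+2\Lambda_3\le400t\Lambda .$$

No selection from a ladder choice set is corrected. By symmetry, the mean utility of these selections is $s/c$ times the sum of the $c$ item utilities. By Observation 2.1(b), the average ladder loss is at least
$$\ln M-\frac{s(c-1)}{c}\cdot\frac1\ell\sum_{j=1}^{\ell}(\bar V_{j-1}-\bar V_j)\ \ge\ \ln M-\frac{400st\Lambda}{\ell}\ =\ \ln M-\theta\Lambda .$$
The template loss is thus at least $(1-3\theta)(\ln M-\theta\Lambda)+\theta\Lambda\ge(1-3\theta)\ln M$. □

### 4.4 Allowing arbitrary corrections

Lemma 4.7 restricts where corrections may go. We remove the restriction by giving ordinary items more copies than the budget can reach.

*Proof of Theorem 4.1.* Let $Q$ be $s+1$ times the number of relay pairs. Choose a polynomially bounded integer $A\ge qQ$ such that $A/q$ and all $Aw_i$ are integers. Make one copy of each relay, $Aw_i$ copies of the guard $p_i$, and $A$ copies of each ordinary item. Set $k=2A/q$.

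A *sample* chooses one copy of every template item, independently and uniformly. To generate an observation, draw a sample and a template observation, and replace each item by its chosen copy. A model on the copies induces a template model on each sample. Its loss is the expected template loss of the induced model.

In the Yes case, give every copy the utility from Lemma 4.6. Apply the relay corrections, and correct the $s$-fold repetition of each copy of $p_i$ for $i\in J$. This uses at most $Q+Aw(J)\le k$ corrections, and the loss is at most $5\theta\ln M$.

In the No case, take any model with at most $K=\theta\sigma A$ corrections. A set containing a copy of an ordinary item lies within the sample with probability at most $1/A$. So the induced model corrects a set containing an ordinary item with probability at most $K/A\le\theta$.

Next, let $K_i$ count the copies of $p_i$ whose $s$-fold repetition is corrected. The set $J$ of the induced model satisfies
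$$\mathbb E\,w(J)=\sum_iw_i\frac{K_i}{Aw_i}\le\frac KA=\theta\sigma .$$
By Markov's inequality, $w(J)>\sigma$ with probability at most $\theta$. Lemma 4.7 therefore applies with probability at least $1-2\theta$. Losses are nonnegative, so the loss is at least $(1-2\theta)(1-3\theta)\ln M\ge(1-5\theta)\ln M$. Since $q\ge B/(6stT)$,
$$K=\frac{\theta\sigma q}{2}\,k\ \ge\ \beta Bk,\qquad\text{where }\beta=\frac{\theta\sigma}{12stT}$$
does not depend on $B$.

Finally, we turn the distribution into a list of observations. Each observation involves $c$ items, so there are polynomially many, each of probability $\mu$ at least inverse polynomial. Choose a polynomially bounded $N_0$ with $N_0\mu\ge1/\theta$ for all of them, and list each one $\lceil N_0\mu\rceil$ times. This changes every probability, and hence the loss of every model, by a factor between $1/(1+\theta)$ and $1+\theta$. As $\theta\le1/6$, the two bounds become $6\theta\ln M\le\varepsilon$ and $(1-6\theta)\ln M\ge\ln M-\varepsilon$. □

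### 4.5 Selections without repeats

The construction uses repeated items, which the model of [4] permits. They are not the source of the hardness.

**Observation 4.8.** *Theorem 4.1 also holds when the possible selections are the pairs of distinct items, with $s=2$, $c\ge3$, and $M=\binom c2$.*

To see this, add an ordinary item $\tau$ and a relay $m$. Each comparison now names three items and is padded with $c-3$ more. Replace (4) by
$$X\tau\succ r\tau,\quad rx\succ rm,\quad rm\succ r'm,\quad r'm\succ r'x',\quad r'\tau\succ X'\tau .$$
The guard observations become $p_i\tau\succ x_i\tau$ and $x_0m\succ p_im$. The ends become $x_*\tau\succ a\tau$ for layer 0 and $a\tau\succ x_0\tau$ for layer $\ell$. A ladder choice set has two items of layer $j-1$, which are selected, and $c-2$ items of layer $j$.

In the Yes case, keep the item utilities and add $V(\tau)=3b$ and $V(m)=b$. Choose corrections so that $U(rm)=V(X)+V(x)$, $U(r'm)=V(X')+V(x')$, $U(rr')=0$, and $U(p_im)=b$ for $i\in J$. The selected pair is again maximal, with the same exception, and there are still three corrections per relay pair.

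In the No case, define $J$ by whether $p_im$ is corrected. The deficits have the same sums as in Lemma 4.7, and the ladder coefficient $s(c-1)/c$ becomes $2(c-2)/c\le s$. Section 4.4 applies with $p_im$ in place of $p_i^s$. The proof of Theorem 3.1 is unchanged, so the threshold is again $\Theta(Bk)$.

## 5 RELATED WORK

The closest work is that of Benson, Kumar, and Tomkins [4]. Their hardness statement concerns exact optimization and reaches variable choice sets through the universal case. Our proof does not use it. We know of no earlier approximation guarantee or approximation lower bound for choosing $H$ with variable choice sets. Hardness results for multi-purchase logit models, such as that of He, Wu, and Zhang [7], concern which assortment to offer under a known model.

Lower bounds with an enlarged budget are known for sparse solutions of linear systems [2] and for sparse regression [6]. Those bounds grow with the dimension, but the reductions are free to design the data matrix, whereas here it is dictated by the choice sets. A second line of work measures the extra sparsity by a condition number [3, 10]. The curvature of a logit loss can be exponentially small in $B$, so that parameter does not identify a threshold linear in $B$.

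Several of our tools are borrowed. Sparsifying an $\ell_1$-bounded predictor is a standard idea: Shalev-Shwartz, Srebro, and Zhang [14] obtain support of order $\|W\|_1^2/\varepsilon$ for smooth losses. Theorem 3.1 is linear in $\|W\|_1$ because each alternative carries only one correction, and its rounding step is due to Ageev and Sviridenko [1]. The test and the influence decoding in Lemma 4.5 come from Khot, Kindler, Mossel, and O'Donnell [8]. Manurangsi, Nakkiran, and Trevisan [11] used such tests over large alphabets with only constant completeness. What we add is the inequality system whose soundness does not depend on its range, and its realization by relays, guards, and a ladder.

## 6 DISCUSSION

With variable choice sets, the range of the utilities determines the price of efficient learning. For fixed sizes and accuracy, a large enough multiple of $Bk$ corrections recovers nearly all the likelihood of the best $(k,B)$-model. For large $B$, a small enough multiple may recover almost none of it, unless P = NP. This applies to every polynomial-time rule for choosing $H$, including the frequency heuristic of [4].

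The lower bound is a worst-case statement with large constants, and it is consistent with the gains that the heuristic achieves on real data. It uses negative corrections, and we do not know whether it persists when the comparison model has only positive ones. Our bounds also match only for fixed $\varepsilon$. Whether the factor $1/\sqrt\varepsilon$ in Theorem 3.1 is necessary remains open.

## REFERENCES

[1] A. Ageev and M. Sviridenko. 2004. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8.

[2] E. Amaldi and V. Kann. 1998. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science* 209.

[3] K. Axiotis and M. Sviridenko. 2020. Sparse convex optimization via adaptively regularized hard thresholding. In *ICML*.

[4] A. R. Benson, R. Kumar, and A. Tomkins. 2018. A discrete choice model for subset selection. In *WSDM*. 37–45.

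[5] I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. 2018. Towards a proof of the 2-to-1 games conjecture? In *STOC*.

[6] D. Foster, H. Karloff, and J. Thaler. 2015. Variable selection is hard. In *COLT*.

[7] T. He, Z. Wu, and Y. Zhang. 2026. Assortment optimization under logit-based multi-purchase choice models. arXiv:2603.26056.

[8] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing* 37.

[9] S. Khot, D. Minzer, and M. Safra. 2023. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics* 198.

[10] H. Lin, V. Mirrokni, and D. P. Woodruff. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[11] P. Manurangsi, P. Nakkiran, and L. Trevisan. 2016. Near-optimal UGC-hardness of approximating Max $k$-CSP$_R$. In *APPROX*.

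[12] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. 2010. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* 171.

[13] R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

[14] S. Shalev-Shwartz, N. Srebro, and T. Zhang. 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* 20.
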